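# A SUBLINEAR-TIME RANDOMIZED ALGORITHM FOR WELL-SUPPORTED SOLUTIONS OF MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A pair of strategies for an $(m,n)$-matrix game with elements in $[-1,1]$ is ε-well-supported if every pure strategy it uses is within ε of a best reply. Such a pair is 2ε-optimal, and it is an exact solution of a game whose elements differ from the given ones by at most ε. With $N=m+n$, we compute such a pair by a zero-error randomized algorithm in $O(\varepsilon^{-2}N\log N)$ expected unit-cost operations. Grigoriadis and Khachiyan obtained this bound for the weaker requirement of ε-optimality. For well-supported pairs, the best earlier sublinear bound known to us is $O(\varepsilon^{-4}N\log N)$. Our algorithm takes $O(\varepsilon^{-2}\log^2N)$ expected time on an $N/\log N$-processor EREW PRAM. For $\varepsilon\ge1/N$, it takes $O(\varepsilon^{-1}\log^2N)$ expected time with $1/\varepsilon$ times as many processors. If $m\ge n\ge\varepsilon^{-2}\ln m$ and $m^{-1/5}\le\varepsilon\le1/100$, its operation count is optimal among zero-error methods to within a constant factor.

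**Key words.** approximation algorithms, backward error, matrix games, parallel algorithms, randomized algorithms, well-supported equilibria

**1. Introduction.** Consider a matrix game $A=[a_{ij}]\in[-1,1]^{m\times n}$ with value

$$v^*=\min_{x\in S_n}\ \max_{y\in S_m}\ y^TAx,$$

where $S_k$ is the set of probability vectors in $\mathbb R^k$. Put $N=m+n$, let $e$ denote a vector of ones, and let $\varepsilon\in(0,1]$. Strategies $x,y$ are *ε-optimal* if

$$Ax\le(v^*+\varepsilon)e,\qquad A^Ty\ge(v^*-\varepsilon)e.\tag{1.1}$$

Grigoriadis and Khachiyan [10] showed that a randomized form of fictitious play finds such a pair in $O(\varepsilon^{-2}\log^2N)$ expected time on an $N/\log N$-processor EREW PRAM, and hence in $O(\varepsilon^{-2}N\log N)$ expected operations.

Condition (1.1) permits a player to use very bad pure strategies with small probability. The pair $x,y$ is *ε-well-supported* if

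$$\begin{aligned}y_i>0\ &\Rightarrow\ (Ax)_i\ge\max_k(Ax)_k-\varepsilon,\\ x_j>0\ &\Rightarrow\ (A^Ty)_j\le\min_k(A^Ty)_k+\varepsilon.\end{aligned}\tag{1.2}$$

Averaging gives $\max_k(Ax)_k-\min_k(A^Ty)_k\le2\varepsilon$, so such a pair is 2ε-optimal. It also has small backward error. Let $\alpha_i,\beta_j\in[0,\varepsilon]$ be the amounts by which the rows and columns in use fall short of a best reply, and let these numbers be zero for the others. Then $x,y$ are *exactly* optimal for the game $[a_{ij}+\alpha_i-\beta_j]$, whose elements are within ε of those of $A$.

The usual way to obtain (1.2) is to solve (1.1) to an accuracy of order $\varepsilon^2$ and discard the bad pure strategies [7]. Fearnley and Savani [9] obtained in this manner a bound of $O(\varepsilon^{-4}N\log N)$ on the number of elements examined. We know of no better sublinear bound. A smaller dependence on ε is available for (1.1) from variance reduction, ball acceleration and matrix-vector methods [4, 3, 12], and for entropy-regularized games from extragradient methods [5], but all of these read the entire matrix.

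In this paper we strengthen the conclusion of the main theorem of [10] from (1.1) to (1.2), with the same bounds on time and processors. This improves the bound of [9] by a factor of $\varepsilon^{-2}$. For square games, it widens the range of sublinear computation from $\varepsilon\gg(\log N/N)^{1/4}$ to $\varepsilon\gg(\log N/N)^{1/2}$. For $\varepsilon\ge1/N$, the same operations can also be arranged in $O(\varepsilon^{-1}\log^2N)$ parallel time. We do not reduce the operation count for (1.1) itself. As in [10], arithmetic operations, exponentials and uniform random numbers have unit cost, and the output is always correct.

For a symmetric game, our method keeps a strategy $x$ together with a vector $w$ of *fictitious payoffs*, which stays within $O(\varepsilon)$ of $Ax$. It makes $x$ an exact best reply to $w$. At stage $k$ it exchanges a probability mass of $4^{-k}$ between pure strategies and then truncates $w$ from above. The exchange is chosen by solving an auxiliary game, whose sampling errors are multiplied by the small mass exchanged. Both the costs of the stages and the errors they add to $w$ therefore decrease geometrically.

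Several ingredients are known. The auxiliary games are solved by optimistic play [17], with capped weights [19] and batches of random columns. The combination of batches with an extragradient method appears in [11] and already gives parallel time $\varepsilon^{-1}$ for (1.1), up to logarithmic factors. Estimating only the change in a payoff vector is the principle of [4, 16]. The exchange-and-truncation step is a computational counterpart of the Brøndsted–Rockafellar theorem [2], which places an exact subgradient pair near every approximate one. Its repetition on shrinking scales resembles recursive regularization [1, 6], where the guarantees are Euclidean.

Section 2 treats the auxiliary games, and Sections 3 and 4 prove the main result. Section 5 extends the bound on examined elements to regularized games. The last section gives a matching lower bound for zero-error methods.

**2. Randomized play for exchange games.** In this section and the next, $A=-A^T\in[-1,1]^{n\times n}$, $n\ge2$, and $S=S_n$. For $z=(p,q)\in S\times S$ put $h(z)=p-q$. We think of $p$ as the mass added to a strategy and of $q$ as the mass removed.

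An *exchange game* consists of a nonempty compact convex set $Z\subseteq S\times S$ and a continuous concave function $f$ on $Z$. The quality of a pair $z\in Z$, $u\in\mathbb R^n$ is measured by the nonnegative numbers

$$\begin{aligned}\rho&=\|u-Ah(z)\|_\infty,\\ \Delta&=\max_{z'\in Z}\{f(z')+h(z')^Tu\}-f(z)-h(z)^Tu.\end{aligned}\tag{2.1}$$

Since $h(z)^TAh(z)=0$ and $\|h(z)\|_1\le2$, we have

$$|h(z)^Tu|\le2\rho.\tag{2.2}$$

Let $H(z)\in[0,2\ln n]$ be the sum of the entropies of $p$ and $q$, and let $b$ be a positive integer.

PROCEDURE $\mathcal P(Z,f,b)$:

[1] *Initialize:* $\tau\leftarrow b\lceil\ln2n\rceil$, $u_0\leftarrow U_0\leftarrow0\in\mathbb R^n$.

[2] For $t=1,\dots,\tau$ do lines 3–5.

[3] *Smoothed reply:* let $z_t=(p_t,q_t)$ maximize over $Z$ the function

$$G_t(z)=tf(z)+h(z)^T(U_{t-1}+u_{t-1})+40H(z).$$

[4] *Sampling:* independently draw $b$ indices from $p_t$ and $b$ indices from $q_t$. Let $\hat p_t,\hat q_t$ be the two empirical distributions.

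[5] *U-update:* $u_t\leftarrow A(\hat p_t-\hat q_t)$, $U_t\leftarrow U_{t-1}+u_t$.

[6] Return $u=U_\tau/\tau$ and $z=\tau^{-1}\sum_tz_t$. □

When $f$ is linear and $Z$ has the form $S\times Q$, we may instead return $z=\tau^{-1}\sum_t(\hat p_t,q_t)\in Z$. We call this the *sparse variant*.

PROPOSITION 1. *Either variant of Procedure $\mathcal P$ examines at most $2b^2\lceil\ln2n\rceil$ columns of $A$, and its output satisfies*

$$E[\rho]\le2/b,\qquad E[\Delta]\le96/b.$$

*Proof.* The number of columns is at most $2b\tau$. Each component of $b\tau(u-Ah(z))$ is a sum of at most $2b\tau$ martingale differences, each conditionally confined to an interval of length 2. By Hoeffding's lemma, its moment generating function at $\lambda$ is at most $\exp(b\tau\lambda^2)$. The usual bound for the maximum of $2n$ subgaussian variables gives

$$E[\rho]\le2\sqrt{\ln(2n)/(b\tau)}\le2/b.$$

To estimate $\Delta$, write

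$$h_t=h(z_t),\quad d_t=u_t-u_{t-1},\quad D(z,z')=\sum_{i=1}^{2n}\big(\sqrt{z_i}-\sqrt{z_i'}\big)^2,\quad D_t=D(z_{t+1},z_t).$$

The function $G_t-40H$ is concave. The optimality of $z_t$ therefore implies that, for $z'\in Z$, the difference $G_t(z_t)-G_t(z')$ is at least 40 times the relative entropy of $z'$ with respect to $z_t$. Relative entropy dominates $D$, so

$$G_t(z_{t+1})\le G_t(z_t)-40D_t.$$

Define the potential $\Phi_t=G_t(z_t)+h_t^Td_t$. Since $G_{t+1}(z')-G_t(z')=f(z')+h(z')^T(u_t+d_t)$, we get

$$\Phi_{t+1}\le\Phi_t+f(z_{t+1})+h_{t+1}^Tu_{t+1}+(h_{t+1}-h_t)^Td_t-40D_t.\tag{2.3}$$

At the start, $\Phi_1\le f(z_1)+h_1^Tu_1+80\ln n$. At the end, $\|d_\tau\|_\infty\le4$ shows that every $z'\in Z$ satisfies

$$\tau f(z')+h(z')^TU_\tau\le G_\tau(z')+h(z')^Td_\tau\le\Phi_\tau+16.\tag{2.4}$$

It remains to bound the terms $(h_{t+1}-h_t)^Td_t$. The one with $t=1$ is at most 8. For the others, put

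$$\zeta_t=u_t-Ah_t,\qquad V_t=\sum_{i=1}^n(p_{t,i}+q_{t,i})\zeta_{t,i}^2.$$

Then $\|\zeta_t\|_\infty\le4$. Given the past, each $\zeta_{t,i}$ has mean zero and variance at most $2/b$, so $E[V_t]\le4/b$.

For numbers $a,a'\ge0$ and $|\zeta|\le4$, the identity $a'-a=(\sqrt{a'}-\sqrt a)^2+2\sqrt a(\sqrt{a'}-\sqrt a)$ yields $|(a'-a)\zeta|\le5(\sqrt{a'}-\sqrt a)^2+a\zeta^2$. Summing over the components,

$$|(h(z')-h_t)^T\zeta_t|\le5D(z',z_t)+V_t\qquad\text{for all }z'\in Z.\tag{2.5}$$

The Cauchy–Schwarz inequality also gives $\|h_{t+1}-h_t\|_1\le\sqrt{8D_t}$ and $D(z_{t+1},z_{t-1})\le2D_t+2D_{t-1}$. For $2\le t<\tau$ we thus have

$$\begin{aligned}(h_{t+1}-h_t)^Td_t={}&(h_{t+1}-h_t)^TA(h_t-h_{t-1})+(h_{t+1}-h_t)^T\zeta_t\\&-(h_{t+1}-h_{t-1})^T\zeta_{t-1}+(h_t-h_{t-1})^T\zeta_{t-1}\\ \le{}&19(D_t+D_{t-1})+V_t+2V_{t-1}.\end{aligned}$$

Here the first term is at most $4(D_t+D_{t-1})$, and (2.5) was applied to the other three.

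Now sum (2.3). The terms $-40D_t$ absorb all positive multiples of $D_t$, and (2.4) gives

$$\tau\max_{z'\in Z}\{f(z')+h(z')^Tu\}\le\sum_{t=1}^\tau\big(f(z_t)+h_t^Tu_t+3V_t\big)+80\ln n+24.$$

Skew-symmetry gives $E[h_t^Tu_t]=0$. Moreover, $E[\tau^{-1}\sum_tf(z_t)]\le E[f(z)]$. In the first variant this follows from concavity, and in the sparse variant from linearity and the unbiasedness of $\hat p_t$. Using (2.2) and $80\ln n+24\le80\ln2n$, we conclude that

$$E[\Delta]\le12/b+80/b+2E[\rho]\le96/b.\qquad\square$$

**3. Well-supported strategies for symmetric games.** For $A=-A^T$, we seek an $x\in S$ such that

$$x_i>0\ \Rightarrow\ (Ax)_i\ge\max_j(Ax)_j-\varepsilon.\tag{3.1}$$

The pair $x,x$ then satisfies (1.2). Since $x^TAx=0$, condition (3.1) also implies $Ax\le\varepsilon e$.

Let $B=4^K$ be the least power of 4 with $B\ge4000/\varepsilon$, and let $e_1$ be the first coordinate vector.

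ALGORITHM $\mathcal W$:

[1] *Initialize:* $x\leftarrow e_1$, $w\leftarrow Ae_1$.

[2] For $k=0,1,\dots,K$ do lines 3–7.

[3] *Exchange game:* $r\leftarrow4^{-k}$, $Q\leftarrow\{q\in S\mid rq\le x\}$, $Z\leftarrow S\times Q$, $f(z)\leftarrow w^Th(z)/r$.

[4] *Solution:* if $k<K$, obtain $z,u$ from the sparse variant of $\mathcal P(Z,f,2^{-k}B)$. If $k=K$, set $u\leftarrow0$ and let $z=(p,q)$ maximize $f$ over $Z$, with $p$ a coordinate vector.

[5] *Payoffs:* $g\leftarrow w+ru$.

[6] *Threshold:* if $k=0$, set $\theta\leftarrow\max_ig_i$. Otherwise let θ be the least number with $\sum_{i:\,g_i\le\theta}x_i\ge r$.

[7] *Exchange and truncation:* $x\leftarrow x+rh(z)$, and $w_i\leftarrow\min\{g_i,\theta\}$ for all $i$.

[8] *Test:* compute $Ax$. Report $x$ if (3.1) holds, and report failure otherwise. □

THEOREM 1.

i) *Algorithm $\mathcal W$ examines $O(\varepsilon^{-2}\log n)$ columns of $A$. Throughout its execution, $x$ belongs to $S$ and has $O(\varepsilon^{-2}\log n)$ positive components.*

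ii) *The test in line 8 succeeds with probability at least $1/2$.*

*Proof.* The constraint $rq\le x$ keeps $x$ in $S$, and $Q$ is nonempty because it contains $x$. By Proposition 1, the number of sampled columns is at most

$$2B^2\lceil\ln2n\rceil\sum_{k\ge0}4^{-k}=O(\varepsilon^{-2}\log n).$$

Apart from the initial index and one index added at stage $K$, only sampled indices enter the support of $x$. This proves part (i).

For part (ii), we follow the two quantities

$$\gamma=\max_iw_i-w^Tx\ge0,\qquad\delta=\|w-Ax\|_\infty.$$

Let $\gamma_k,\delta_k$ be their values after stage $k$. Put $r_k=4^{-k}$, and let $\rho_k,\Delta_k$ be the numbers (2.1) for the pair chosen at that stage. At stage 0 we have $Q=\{x\}$, the new strategy is $p$, and nothing is truncated. Hence $\gamma_0=\Delta_0$ and $\delta_0=\rho_0$. We claim that, for $k\ge1$,

$$\gamma_k\le r_k^2\Delta_k,\tag{3.2}$$

$$\delta_k\le\delta_{k-1}+r_k(\Delta_k+3\rho_k)+\gamma_{k-1}/r_k.\tag{3.3}$$

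Fix $k\ge1$. Let $x,w$ be the vectors before the stage and $x',w'$ those after it. Write $r=r_k$, $z=(p,q)$, $h=p-q$, and

$$g^*=\max_ig_i,\qquad\ell=\min_{q'\in Q}g^Tq',\qquad\pi_i=\max\{\theta-g_i,0\}.$$

Since $f(z')+h(z')^Tu=g^Th(z')/r$, definition (2.1) reads

$$r\Delta_k=(g^*-g^Tp)+(g^Tq-\ell).\tag{3.4}$$

The minimum $\ell$ is attained by giving mass $x_i/r$ to every index with $g_i<\theta$ and placing the remainder on indices with $g_i=\theta$. Therefore

$$\ell=\theta-\pi^Tx/r\le\theta\le g^*.\tag{3.5}$$

We have $w'=\theta e-\pi$ and $\max_iw_i'=\theta$, so $\gamma_k=\pi^Tx'$. Also, $\theta e-g\le\pi\le g^*e-g$. By (3.5) and (3.4),

$$\begin{aligned}\gamma_k&=\pi^Tx+r\pi^Tp-r\pi^Tq\\&\le r(\theta-\ell)+r(g^*-g^Tp)-r(\theta-g^Tq)=r^2\Delta_k.\end{aligned}$$

This is (3.2).

Next we bound the effect of truncation. Put $w^*=\max_iw_i$. Since $w^*e-w\ge0$ and $q\le x/r$,

$$w^Th\le(w^*e-w)^Tq\le(w^*e-w)^Tx/r=\gamma_{k-1}/r.$$

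Together with (3.5), (3.4) and (2.2), this gives

$$\begin{aligned}\|g-w'\|_\infty=g^*-\theta\le g^*-\ell&=r\Delta_k+w^Th+ru^Th\\&\le r\Delta_k+\gamma_{k-1}/r+2r\rho_k.\end{aligned}\tag{3.6}$$

As $g-Ax'=(w-Ax)+r(u-Ah)$, inequality (3.3) follows.

At the last stage, $\Delta_K=0$, $\rho_K\le2$ and $r_K=1/B$. Thus $\gamma_K=0$. By (3.2) and $\gamma_0=\Delta_0$, we have $\gamma_{k-1}/r_k\le4r_{k-1}\Delta_{k-1}$. Summing (3.3) yields

$$\delta_K\le\sum_{k=0}^{K-1}r_k(5\Delta_k+3\rho_k)+6/B.$$

Apply Proposition 1 at each stage, conditionally on the preceding stages. Then

$$E[\delta_K]\le\sum_{k=0}^{K-1}4^{-k}\,\frac{486}{2^{-k}B}+\frac6B\le\frac{978}B<\frac\varepsilon4.\tag{3.7}$$

By Markov's inequality, $\delta_K\le\varepsilon/2$ with probability at least $1/2$. Since $\gamma_K=0$, every index $i$ in the final support of $x$ maximizes $w_i$. For such an $i$ and any $j$, we then have

$$(Ax)_i\ge w_i-\varepsilon/2\ge w_j-\varepsilon/2\ge(Ax)_j-\varepsilon.\qquad\square$$

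We turn to the parallel implementation. The calls to Procedure $\mathcal P$ perform at most $2B\lceil\ln2n\rceil$ iterations in all. For the games used by Algorithm $\mathcal W$, the smoothed reply is explicit. With $\sigma=(tw/r+U_{t-1}+u_{t-1})/40$, it is

$$p_{t,i}=\frac{\exp\sigma_i}{\sum_j\exp\sigma_j},\qquad q_{t,i}=\min\{x_i/r,\ \lambda\exp(-\sigma_i)\},$$

where λ makes $e^Tq_t=1$. This sum is nondecreasing and piecewise linear in λ, with one breakpoint for each of the $s$ positive components of $x$. We find λ by sorting the breakpoints and taking prefix sums. Sorting takes $O(\log s)$ time and $O(s\log s)$ operations on an EREW PRAM [8]. Since $s\le n$ and $s=O(B^2\log n)$, we have $s\le\sqrt{ns}=O(B\sqrt{n\log n})$, and hence $s\log s=O(nB)$.

To draw $b\le B$ indices from a distribution, make $b$ copies of its prefix sums and compare each copy with its own uniform random number. Adding the resulting indicator vectors gives the multiplicity of each index. Compact the list of distinct sampled indices, read each of these columns once, and form their weighted sum. Copying and summing along binary trees avoids concurrent access.

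Each iteration therefore takes $O(nB/P+\log(nB))$ time on $P$ processors. So does the rest of each stage, since θ and the final $q$ are found by sorting on the support of $x$. The test takes $O(ns/P+\log n)$ time. Repeating the algorithm until the test succeeds, we obtain the following result.

THEOREM 2. *For a symmetric game $A\in[-1,1]^{n\times n}$, a strategy satisfying (3.1) and having $O(\varepsilon^{-2}\log n)$ positive components can be computed on a $P$-processor* EREW PRAM *in expected time*

$$O\big(\varepsilon^{-2}(n/P)\log n+\varepsilon^{-1}\log n\,\log(n/\varepsilon)\big).$$

**4. The general case.** The classical symmetrization used in [10] also preserves well-supportedness. Given $A\in[-1,1]^{m\times n}$, let $A'$ have the elements $(a_{ij}+3)/4\in[1/2,1]$, and form

$$M=\begin{pmatrix}0&A'&-e\\-A'^T&0&e\\e^T&-e^T&0\end{pmatrix}.$$

This matrix need not be stored, since each of its elements is obtained from at most one element of $A$. Reading the blocks $A'$ and $-A'^T$ in turn keeps all reads exclusive.

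PROPOSITION 2. *Suppose that $(y,x,\nu)\in S_{N+1}$ satisfies (3.1) for $M$ with accuracy $\eta=\varepsilon/40$. Then $e^Tx,\ e^Ty\ge1/5$, and the pair $x/e^Tx$, $y/e^Ty$ is ε-well-supported for $A$.*

*Proof.* Every component of the product of $M$ with $(y,x,\nu)$ is at most η. Since the elements of $A'$ lie in $[1/2,1]$, the three blocks give

$$\tfrac12e^Tx\le\nu+\eta,\qquad\nu\le e^Ty+\eta,\qquad e^Ty\le e^Tx+\eta.$$

Substituting in $e^Tx+e^Ty+\nu=1$, we get $1\le4e^Ty+5\eta$ and $1\le3e^Tx+3\eta$. As $\eta\le1/40$, both masses are at least $1/5$.

Applying (3.1) within the first block shows that $(A'x)_i\ge\max_k(A'x)_k-\eta$ whenever $y_i>0$. The second block shows that $(A'^Ty)_j\le\min_k(A'^Ty)_k+\eta$ whenever $x_j>0$. Normalization multiplies these errors by at most 5, and the passage from $A'$ to $A$ multiplies them by 4. The resulting error is at most $20\eta\le\varepsilon$. □

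Combining Theorem 2 with Proposition 2, we arrive at our main result.

THEOREM 3. *Let $A\in[-1,1]^{m\times n}$, $N=m+n$ and $\varepsilon\in(0,1]$. A zero-error randomized algorithm computes an ε-well-supported pair for $A$, using $O(\varepsilon^{-2}\log N)$ pure strategies, in $O(\varepsilon^{-2}N\log N)$ expected operations. On an* EREW PRAM *it runs in*

i) *$O(\varepsilon^{-2}\log^2N)$ expected time with $N/\log N$ processors;*

ii) *$O(\varepsilon^{-1}\log^2N)$ expected time with $\varepsilon^{-1}N/\log N$ processors, provided $\varepsilon\ge1/N$.*

Fearnley and Savani [9] used their zero-sum bound, together with an argument of Kontogiannis and Spirakis [14], to find a $(2/3+\varepsilon)$-well-supported equilibrium of a bimatrix game from $O(\varepsilon^{-4}N\log N)$ elements. Here each player maximizes his own payoff, and every pure strategy in use must be within $2/3+\varepsilon$ of a best reply. The same argument now gives a better bound.

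COROLLARY 1. *A $(2/3+\varepsilon)$-well-supported equilibrium of a bimatrix game $R,C\in[0,1]^{m\times n}$ can be computed in $O(\varepsilon^{-2}N\log N)$ expected operations.*

*Proof.* Apply Theorem 3 to $R-C$, and read the rows and columns used by the resulting pair $x,y$. If some cell in them pays both players at least $1/3$, report that cell. Otherwise $R+C\le4/3$ on all these cells. For $y_i>0$ and any $k$, the difference $(Rx)_k-(Rx)_i$ is at most $(Rx)_k$, and by (1.2) it is at most $(Cx)_k+\varepsilon$. Averaging these bounds gives $2/3+\varepsilon/2$. The argument for the column player is symmetric, so we may report $x,y$. □

**5. Regularized games.** The bound on the number of examined columns remains valid in the presence of an arbitrary convex constraint and penalty. In this section we count only accesses to $A$. Convex programs involving the constraint and penalty are assumed to be solved exactly, and no running time is claimed.

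THEOREM 4. *Let $A=-A^T\in[-1,1]^{n\times n}$, and let φ be a known continuous convex function on a known nonempty compact convex set $X\subseteq S_n$. By examining $O(\varepsilon^{-2}\log n)$ columns, one can find $x\in X$ and $w\in\mathbb R^n$ such that $x$ maximizes $w^T\xi-\varphi(\xi)$ over $\xi\in X$ and, with probability at least $1/2$, $\|w-Ax\|_\infty\le\varepsilon$.*

*Proof.* Put $\varphi^*(w)=\max_{\xi\in X}\{w^T\xi-\varphi(\xi)\}$ and redefine

$$\gamma=\varphi^*(w)+\varphi(x)-w^Tx\ge0.$$

Start from any $x\in X$. Let $w$ be the average of $B^2\lceil\ln2n\rceil$ columns drawn independently from $x$, so that $E\|w-Ax\|_\infty\le2/B$. Run the stages of Algorithm $\mathcal W$ with

$$Z=\{z\in S\times S\mid x+rh(z)\in X\},\qquad f(z)=\frac{w^Th(z)}r-\frac{\varphi(x+rh(z))}{r^2}.$$

Use the first variant of Procedure $\mathcal P$ for $k<K$, and use $u=0$ and any maximizer of $f$ for $k=K$. As before, put $g=w+ru$ and $x'=x+rh(z)$. Truncation is replaced by the following step.

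As $z$ ranges over $Z$, the point $x+rh(z)$ ranges over the intersection of $X$ with the $\ell_1$-ball of radius $2r$ about $x$. The interior of this ball meets $X$. By the formula for the conjugate of a sum [18, Theorem 16.4], there is a vector $c$ such that

$$\max_{\xi\in X,\ \|\xi-x\|_1\le2r}\{g^T\xi-\varphi(\xi)\}=\varphi^*(g-c)+c^Tx+2r\|c\|_\infty.$$

Set $w'=g-c$. For $k=0$ the ball contains $X$, and we take $c=0$. Definition (2.1) now becomes

$$r^2\Delta_k=\gamma_k+2r\|c\|_\infty-c^T(x'-x).\tag{5.1}$$

Since $\|x'-x\|_1\le2r$, this proves (3.2), including the case $k=0$.

For $k\ge1$, the definition of $\varphi^*$ gives

$$w^T(x'-x)\le\gamma_{k-1}+\varphi(x')-\varphi(x),\qquad w'^T(x-x')\le\gamma_k+\varphi(x)-\varphi(x').$$

Add these inequalities and use $c=w-w'+ru$ and (2.2) to get $c^T(x'-x)\le\gamma_{k-1}+\gamma_k+2r^2\rho_k$. By (5.1),

$$2r\|c\|_\infty\le r^2\Delta_k+\gamma_{k-1}+2r^2\rho_k.$$

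This implies the bound on $\|g-w'\|_\infty$ in (3.6), and hence (3.3). As in Theorem 1, $\gamma_K=0$. With the initial error included, (3.7) becomes $E[\delta_K]\le980/B<\varepsilon/4$. Markov's inequality completes the proof. □

For example, let $A$ be a general game and $\mu>0$. Apply Theorem 4 with accuracy $\varepsilon/2$ to the matrix $\left(\begin{smallmatrix}0&A\\-A^T&0\end{smallmatrix}\right)$, the set $X=\{(y,x)/2\mid y\in S_m,\ x\in S_n\}$, and the penalty $\frac\mu4(\sum_i y_i\ln y_i+\sum_j x_j\ln x_j)$. With probability at least $1/2$ we obtain strategies with

$$y_i\propto\exp\frac{(Ax)_i+\alpha_i}\mu,\qquad x_j\propto\exp\frac{-(A^Ty)_j+\beta_j}\mu,\qquad|\alpha_i|,|\beta_j|\le\varepsilon.$$

They form an exact logit equilibrium [15] for payoffs perturbed by at most ε. The number of elements examined is $O(\varepsilon^{-2}N\log N)$ for every value of μ.

**6. A lower bound for zero-error methods.** A method is *zero-error* if, for every input in $[-1,1]^{m\times n}$ and every outcome of its random choices, any pair it reports satisfies (1.2). The following fact shows that the operation count in Theorem 3, including its logarithm, cannot be improved for such methods. Its proof combines a simple adversary with a support-size estimate of the kind proved by Klein and Young [13].

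PROPOSITION 3. *Let $m$ be sufficiently large, $m^{-1/5}\le\varepsilon\le1/100$, and $\varepsilon^{-2}\ln m\le n\le m$. There is an $(m,n)$-matrix game on which every zero-error method examines $\Omega(\varepsilon^{-2}m\log m)$ elements.*

*Proof.* Put $m'=\lfloor m/2\rfloor$ and $s=\lfloor c\,\varepsilon^{-2}\ln m\rfloor$, where $c\in(0,1)$ is a small absolute constant. Let $G$ be an $(m',n)$-matrix of independent, uniformly chosen elements $\pm1/2$. Let $A$ consist of the rows of $G$ and of $-G$, with an additional zero row if $m$ is odd. We first show that, with positive probability,

(a) $v^*\le\varepsilon$;

(b) $\max_i(Ax)_i>11\varepsilon$ for every $x\in S_n$ with at most $s$ positive components.

By Hoeffding's inequality, the uniform strategy establishes (a) except with probability $m\exp(-2n\varepsilon^2)\le1/m$.

For (b), fix a set $J$ of $s$ columns. Let $\chi_i$ be the indicator of the event that the average of row $i$ of $G$ over $J$ is at least $12\varepsilon$. Since $12\varepsilon<1/8$, the standard lower estimate for binomial tails gives $E[\chi_i]\ge c_1\exp(-c_2\varepsilon^2s)$ with absolute positive constants $c_1,c_2$. This is at least $m^{-1/20}$ when $c$ is small and $m$ is large. By symmetry among the columns of $J$,

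$$E[\chi_i(G_{ij}-11\varepsilon)]\ge\varepsilon m^{-1/20}\qquad\text{for }j\in J.$$

For fixed $j$, these variables are independent over $i$, and each lies in an interval of length 1. Their sum is therefore positive except with probability

$$\exp(-2m'\varepsilon^2m^{-1/10})=\exp(-\Omega(m^{1/2})).$$

There are at most $sn^s=\exp(O(m^{2/5}\log^2m))$ pairs $(J,j)$. So, with probability tending to one, all these sums are positive. Then, for each $J$, the uniform distribution on the rows with $\chi_i=1$ earns more than $11\varepsilon$ against every column of $J$. This proves (b).

Fix a matrix satisfying (a) and (b), and consider any run of a zero-error method that reports $x,y$. This pair is 2ε-optimal, so $Ax\le3\varepsilon e$. Choose $i_0$ with $y_{i_0}>0$. At least $m'-1$ rows $i\ne i_0$ of $\pm G$ satisfy $(Ax)_i\ge0$.

Take such a row, and let κ be the mass that $x$ places on its unexamined elements. Replacing those elements by 1 leaves the run and row $i_0$ unchanged, and raises the payoff of row $i$ to at least $\kappa/2$. The reported pair must still satisfy (1.2). Hence $\kappa/2\le3\varepsilon+\varepsilon$, that is, $\kappa\le8\varepsilon<1$.

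Let $x'$ be $x$ conditioned on the examined positions of row $i$. Then $\|x'-x\|_1=2\kappa\le16\varepsilon$. Since the elements of $A$ have absolute value at most $1/2$, we get $Ax'\le11\varepsilon e$. By (b), more than $s$ elements of row $i$ were examined. The run therefore examined at least $(m'-1)(s+1)=\Omega(\varepsilon^{-2}m\log m)$ elements. □
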